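\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qdp}{\Pi^\lambda \mathcal{T}^\pi}
\newcommand{\fp}{\hat{\theta}^\pi_\lambda}

\title{An Elementary Analysis of\\ Quantile Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{rowland2024} that quantile temporal-difference learning (QTD) converges almost surely to the set of fixed points of quantile dynamic programming. The theorem is proved in full: reward distributions may have atoms, gaps and unbounded support, there may be many fixed points, and the step sizes need only be non-summable and $o(1/\log k)$. The main idea is to compare QTD with dynamic programming at slightly shifted quantile levels. One induction along the sample path then gives both the boundedness of the iterates and the identity of their limit points. The proof needs no differential inclusion, Lyapunov function or general stochastic approximation theorem.
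\end{abstract}

\textbf{Keywords:} Distributional reinforcement learning, quantile temporal-difference learning, stochastic approximation, monotone operators.

\section{Introduction}

Distributional reinforcement learning algorithms estimate the law of an agent's random return \citep{bdr2023}. Quantile temporal-difference learning (QTD), due to \citet{dabney2018}, does so by storing several quantile estimates at each state, and adjusting them according to the signs of temporal-difference errors. Its basic guarantee is Theorem~8 of \citet{rowland2024}: with probability 1, the estimates approach the set of fixed points of a family of quantile dynamic programming (QDP) operators.

The proof of that theorem is demanding, because the expected update can be discontinuous and the fixed points can form a continuum. \citet{rowland2024} pass to a differential inclusion using the theory of \citet{benaim2005}, show separately that the iterates are bounded, and prove that the distance to the fixed-point set is a Lyapunov function. The last step requires a study of how the fixed points depend on their parameters, which uses invariance of domain, Rademacher's theorem and a non-smooth inverse function argument.

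In this paper, we prove the same theorem without any of these steps. We show directly that, for every small $\eps>0$, each estimate of a $\tau$-quantile lies asymptotically between the $(\tau-\eps)$- and $(\tau+\eps)$-quantiles of its own current Bellman target. This statement does not refer to a fixed point, so the geometry of the fixed-point set never enters. Its proof does not assume that the iterates are bounded, and boundedness follows from it. Beyond elementary analysis and probability, we use only the maximal inequality for non-negative supermartingales and the Borel--Cantelli lemma, together with Banach's theorem to define the fixed points.

Section~\ref{sec:background} recalls the algorithms, and Section~\ref{sec:shifted} introduces the shifted operators. Section~\ref{sec:convergence} states and proves the theorem, with one short martingale estimate proved in Appendix~\ref{sec:proofs}. Section~\ref{sec:related} discusses earlier work and the origins of the techniques.

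\section{Background}\label{sec:background}

The setting is that of \citet{rowland2024}, whose notation we largely keep.

\subsection{Markov Decision Processes and Quantiles}

Fix a Markov decision process with finite state space $\mathcal{X}$ and discount factor $\gamma\in[0,1)$, and a policy $\pi$. Let $P^\pi(\cdot|x)$ be the joint law of the real-valued reward $R$ and next state $X'$ in a transition from $x$. For a CDF $F$ and $\tau\in(0,1)$, the least and greatest $\tau$-quantiles are the real numbers
\[
 F^{-1}(\tau)=\inf\{z:F(z)\ge\tau\}\,,\qquad \bar F^{-1}(\tau)=\inf\{z:F(z)>\tau\}\,.
\]
By right-continuity, $F(z)\ge\tau$ if and only if $z\ge F^{-1}(\tau)$.

Fix $m\ge1$, and put $\tau_i=(2i-1)/(2m)$ for $i\in[m]=\{1,\dots,m\}$. Quantile estimates are vectors $\theta\in\R^U$, where $U=\mathcal{X}\times[m]$. Inequalities between vectors are coordinatewise, a scalar is identified with the corresponding constant vector, and $\|\cdot\|$ is the maximum norm. The \emph{Bellman target} of $\theta$ at $x$ is the random variable
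\[
 Z_x(\theta)=R+\gamma\,\theta(X',J)\,,
\]
where $(R,X')\sim P^\pi(\cdot|x)$, and $J$ is independent and uniform on $[m]$. We write $F_{x,\theta}$ for its CDF, and $F_{x,\theta}(z-)=\mathbb{P}(Z_x(\theta)<z)$.

\subsection{Quantile Temporal-Difference Learning and Quantile Dynamic Programming}

Given $\theta_0\in\R^U$ and step sizes $(\alpha_k)_{k\ge0}$, synchronous QTD computes
\begin{equation}\label{eq:qtd}
 \theta_{k+1}(x,i)=\theta_k(x,i)+\alpha_k\Big(\tau_i-\frac1m\sum_{i'=1}^m
 \mathbf{1}\big\{R_k(x)+\gamma\theta_k(X'_k(x),i')<\theta_k(x,i)\big\}\Big)\,,
\end{equation}
where the transitions $(R_k(x),X'_k(x))\sim P^\pi(\cdot|x)$ are independent over $k$ and $x$.

QDP instead replaces each estimate by an exact quantile of its Bellman target. A parameter $\lambda\in[0,1]^U$ selects among the quantiles when there are several, giving the operator
\begin{equation}\label{eq:qdp}
 (\qdp\theta)(x,i)=(1-\lambda(x,i))\,F^{-1}_{x,\theta}(\tau_i)+\lambda(x,i)\,\bar F^{-1}_{x,\theta}(\tau_i)\,.
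\end{equation}

\section{Quantile Dynamic Programming at Shifted Levels}\label{sec:shifted}

For $|\eps|<1/(2m)$, all the levels $\tau_i+\eps$ lie in $(0,1)$, and we may define $Q_\eps:\R^U\to\R^U$ by
\[
 (Q_\eps\theta)(x,i)=F^{-1}_{x,\theta}(\tau_i+\eps)\,.
\]
These operators appear only in the analysis. Like the QDP operators, they satisfy the monotonicity and discounting conditions of \citet{blackwell1965}, which we combine into one implication.

\begin{lemma}\label{lem:order}
Let $Q$ be any of the operators $Q_\eps$ or $\qdp$. For all $\theta,\theta'\in\R^U$ and $c\in\R$,
\begin{equation}\label{eq:order}
 \theta-\theta'\le c\quad\Longrightarrow\quad Q\theta-Q\theta'\le\gamma c\,.
\end{equation}
In particular, $\|Q\theta-Q\theta'\|\le\gamma\|\theta-\theta'\|$.
\end{lemma}

\begin{proof}
If $\theta-\theta'\le c$, then $Z_x(\theta)\le Z_x(\theta')+\gamma c$ when both are built from the same $(R,X',J)$. Hence $F_{x,\theta}(z+\gamma c)\ge F_{x,\theta'}(z)$ for all $z$, and so $F^{-1}_{x,\theta}\le F^{-1}_{x,\theta'}+\gamma c$ and $\bar F^{-1}_{x,\theta}\le\bar F^{-1}_{x,\theta'}+\gamma c$. This gives \eqref{eq:order}. For the last claim, take $c=\|\theta-\theta'\|$ and use the symmetry between $\theta$ and $\theta'$.
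\end{proof}

By Banach's theorem, each $\qdp$ therefore has exactly one fixed point, denoted $\fp$.

\section{Convergence of Quantile Temporal-Difference Learning}\label{sec:convergence}

We can now state the result to be proved.

\begin{theorem}[\citealp{rowland2024}, Theorem 8]\label{thm:main}
Let $\theta_0\in\R^U$ be arbitrary, and let $(\theta_k)_{k\ge0}$ follow Equation~\eqref{eq:qtd}, with step sizes such that
\[
 \alpha_k\ge0\,,\qquad\sum_{k=0}^\infty\alpha_k=\infty\,,\qquad\alpha_k=o(1/\log k)\,.
\]
Then, almost surely, $\inf_{\lambda\in[0,1]^U}\|\theta_k-\fp\|\to0$.
\end{theorem}

We first write $\theta_k$ as the sum of three terms: a part that moves in the direction indicated by $Q_\eps$, a constant drift, and noise. We then state a deterministic proposition about sequences of this form, deduce the theorem from it, and finally prove the proposition.

\subsection{A Decomposition of the QTD Iterates}

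Let $\mathcal{F}_k$ be generated by the transitions used in steps $0,\dots,k-1$. Equation~\eqref{eq:qtd} can be written
\[
 \theta_{k+1}=\theta_k+\alpha_k(g(\theta_k)+w_k)\,,\qquad
 g(\theta)(x,i)=\tau_i-F_{x,\theta}(\theta(x,i)-)\,,
\]
where $w_k$ is $\mathcal{F}_{k+1}$-measurable and $\mathbb{E}[w_k\,|\,\mathcal{F}_k]=0$. Each coordinate of $g(\theta_k)$ and of $w_k$ is a difference of two numbers in $[0,1]$, so $\|g(\theta_k)\|\le1$ and $\|w_k\|\le1$. For $|\eps|<1/(2m)$, define
\[
 t_k=\sum_{\ell<k}\alpha_\ell\,,\qquad
 M_k=\sum_{\ell<k}\alpha_\ell w_\ell\,,\qquad
 y_k=\theta_0+\sum_{\ell<k}\alpha_\ell\,(g(\theta_\ell)+\eps)\,,
\]
so that
\begin{equation}\label{eq:decomp}
 \theta_k=y_k-\eps t_k+M_k\,.
\end{equation}
The first lemma determines the direction in which each coordinate of $y_k$ moves.

\begin{lemma}\label{lem:sign}
For all $\theta\in\R^U$ and $u\in U$, we have $\big(g(\theta)(u)+\eps\big)\big(\theta(u)-(Q_\eps\theta)(u)\big)\le0$.
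\end{lemma}

\begin{proof}
Write $u=(x,i)$, $F=F_{x,\theta}$, $z=\theta(u)$ and $q=F^{-1}(\tau_i+\eps)$. The product is $(\tau_i+\eps-F(z-))(z-q)$. If $z>q$, then $F(z-)\ge F(q)\ge\tau_i+\eps$. If $z<q$, then $F(z-)\le F(z)<\tau_i+\eps$.
\end{proof}

The second says that the noise is eventually weaker than any constant drift. It is the only probabilistic step, and is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:noise}
Almost surely, for every $\delta>0$ there is an $n$ such that
\[
 \|M_k-M_j\|\le\delta(1+t_k-t_j)\qquad\text{for all }k\ge j\ge n\,.
\]
\end{lemma}

\subsection{Bracketing QTD Between Shifted Quantiles}

The following proposition, proved in Section~\ref{sec:induction}, uses only the properties collected so far.

\begin{proposition}\label{prop:residual}
Let $Q:\R^U\to\R^U$ satisfy \eqref{eq:order}, let $\eps\ne0$, and let $(t_k)$ be a non-decreasing real sequence tending to infinity. Let $(\theta_k)$, $(y_k)$, $(M_k)$ be any sequences in $\R^U$ related by Equation~\eqref{eq:decomp}, and define the residual $\rho_k=\theta_k-Q\theta_k$. Suppose that:
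\begin{itemize}
 \item[(i)] $(y_{k+1}(u)-y_k(u))\,\rho_k(u)\le0$ for all $k$ and $u$;
 \item[(ii)] for every $\delta>0$ there is an $n$ such that, for all $k\ge j\ge n$,
 \[
  \|y_{k+1}-y_k\|\le\delta\qquad\text{and}\qquad\|M_k-M_j\|\le\delta(1+t_k-t_j)\,.
 \]
\end{itemize}
Then for each $u\in U$, we have $\limsup_k\rho_k(u)\le0$ if $\eps>0$, and $\liminf_k\rho_k(u)\ge0$ if $\eps<0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path on which the conclusion of Lemma~\ref{lem:noise} holds; this event does not depend on $\eps$. Proposition~\ref{prop:residual} applies with $Q=Q_\eps$ whenever $0<|\eps|<1/(2m)$. Indeed, (i) follows from Lemma~\ref{lem:sign}, and (ii) from Lemma~\ref{lem:noise} and $\|y_{k+1}-y_k\|\le2\alpha_k\to0$. Hence, for each $\eps\in(0,1/(2m))$,
\begin{equation}\label{eq:bracket}
 Q_{-\eps}\theta_k-o(1)\;\le\;\theta_k\;\le\;Q_\eps\theta_k+o(1)\qquad\text{as }k\to\infty\,.
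\end{equation}
Taking any one such $\eps$ and using Lemma~\ref{lem:order}, we obtain
\[
 \|\theta_k\|\le\max\{\|Q_{-\eps}0\|,\|Q_\eps0\|\}+\gamma\|\theta_k\|+o(1)\,,
\]
so $(\theta_k)$ is bounded. It therefore suffices to show that each of its limit points $\theta$ is one of the $\fp$.

The operators $Q_{\pm\eps}$ are continuous, so \eqref{eq:bracket} gives $Q_{-\eps}\theta\le\theta\le Q_\eps\theta$ for each $\eps\in(0,1/(2m))$. For any CDF $F$, we have $F^{-1}(\tau-\eps)\uparrow F^{-1}(\tau)$ and $F^{-1}(\tau+\eps)\downarrow\bar F^{-1}(\tau)$ as $\eps\downarrow0$. Thus
\[
 F^{-1}_{x,\theta}(\tau_i)\le\theta(x,i)\le\bar F^{-1}_{x,\theta}(\tau_i)\qquad\text{for all }(x,i)\in U\,.
\]
By Equation~\eqref{eq:qdp}, this says that $\theta=\qdp\theta$ for some $\lambda\in[0,1]^U$, and so $\theta=\fp$.
\end{proof}

\subsection{An Inductive Bound on the Residual}\label{sec:induction}

It remains to prove Proposition~\ref{prop:residual}. For intuition, take $\eps>0$ and ignore the noise. Condition (i) then says that each coordinate of $y_k$ can move only towards the corresponding coordinate of the target $Qy_k+(1-\gamma)\eps t_k$. When a coordinate last rose, it was not above its target. So the distance it has fallen since then, plus its present height above the target, is at most the distance the target has fallen, up to one step. By \eqref{eq:order}, the target falls by at most $\gamma$ times the largest fall in $y$. Falls therefore cannot sustain themselves, while the rising term $(1-\gamma)\eps t_k$ removes the initial error. The proof accordingly bounds the falls $y_j-y_k$ and the residual together.

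\begin{proof}[Proof of Proposition~\ref{prop:residual}]
The case $\eps<0$ reduces to the case $\eps>0$ by negating $\theta_k$, $y_k$, $M_k$ and $\eps$, and replacing $Q$ with $\theta\mapsto-Q(-\theta)$, which also satisfies \eqref{eq:order}. So let $\eps>0$. Fix $0<\delta\le(1-\gamma)\eps/3$, take $n$ as in (ii), and for $k\ge n$ set
\[
 b_k=\frac{4\delta}{1-\gamma}+\max\Big\{0,\ \frac{\|\rho_n\|}{1-\gamma}-\delta(t_k-t_n)\Big\}\,.
\]
Note that $b_\ell-\delta(t_k-t_\ell)\le b_k\le b_\ell$ for $n\le\ell\le k$. We show by induction that, for every $k\ge n$,
\begin{align}
 y_j-y_k&\le b_j &&\text{for all }j\in\{n,\dots,k\}\,,\tag{$A_k$}\\
 \rho_k+y_j-y_k&\le b_k-\delta &&\text{for all }j\in\{n,\dots,k\}\,.\tag{$B_k$}
\end{align}
This suffices: $(B_k)$ with $j=k$ gives $\rho_k\le b_k\to4\delta/(1-\gamma)$, and $\delta$ can be taken arbitrarily small. The base case $(A_n)$ holds because $b_n\ge0$.

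\emph{$(A_k)$ implies $(B_k)$.} Fix $j\in\{n,\dots,k\}$ and $u\in U$. Let $\ell$ be the largest index with $n\le\ell<j$ and $y_{\ell+1}(u)>y_\ell(u)$, or let $\ell=n$ if there is none. In the first case, $y_j(u)\le y_{\ell+1}(u)$, and $\rho_\ell(u)\le0$ by (i). In the second, $y_j(u)\le y_n(u)$ and $\rho_n(u)\le\|\rho_n\|$. In both cases, therefore,
\begin{equation}\label{eq:last-rise}
 y_j(u)\le y_\ell(u)+\delta\qquad\text{and}\qquad\rho_\ell(u)\le(1-\gamma)b_\ell-4\delta\,.
\end{equation}
Put $s=t_k-t_\ell$. Equation~\eqref{eq:decomp}, $(A_k)$ and (ii) give $\theta_\ell-\theta_k\le b_\ell+\eps s+\delta(1+s)$. Using Equation~\eqref{eq:decomp} again, then (ii) and \eqref{eq:order}, and finally $(1-\gamma)\eps\ge3\delta$, we have
\begin{align*}
 \rho_k+y_\ell-y_k
 &=\rho_\ell-\eps s+(M_k-M_\ell)+(Q\theta_\ell-Q\theta_k)\\
 &\le\rho_\ell-\eps s+\delta(1+s)+\gamma\big(b_\ell+\eps s+\delta(1+s)\big)\\
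 &\le\rho_\ell+\gamma b_\ell+2\delta-\delta s\,.
\end{align*}
Evaluating at $u$ and applying \eqref{eq:last-rise} yields
\[
 \rho_k(u)+y_j(u)-y_k(u)\le b_\ell-\delta s-\delta\le b_k-\delta\,.
\]

\emph{$(A_k)$ and $(B_k)$ imply $(A_{k+1})$.} The case $j=k+1$ is trivial, so fix $j\in\{n,\dots,k\}$ and $u\in U$. If $y_{k+1}(u)\ge y_k(u)$, the required bound follows from $(A_k)$. Otherwise $\rho_k(u)\ge0$ by (i), and then (ii) and $(B_k)$ give
\[
 y_j(u)-y_{k+1}(u)\le\rho_k(u)+y_j(u)-y_k(u)+\delta\le b_k\le b_j\,.\qedhere
\]
\end{proof}

\begin{remark}
The shift in level is essential to this argument. With $\eps=0$ and $M_k=0$, any constant sequence satisfies (i) and (ii), whatever its residual. Information about signs must thus be supplemented by a lower bound on speed. The shift provides one, $|\eps|$, which is the same throughout $\R^U$ and for all reward distributions. This is why neither continuity of $g$ nor a prior bound on the iterates is needed. The finite-mean assumption that \citet{rowland2024} place on rewards is not used either.
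\end{remark}

\section{Related Work}\label{sec:related}

\emph{Convergence of QTD and QDP.} Theorem~\ref{thm:main} and the family $\qdp$ are due to \citet{rowland2024}, whose proof is the only earlier one we know of at this generality. They prove that $\qdp$ is a contraction, extending results of \citet{dabney2018} and \citet{bdr2023}. The observation that the expected QTD update has the sign of the QDP update is also theirs (see the proof of their Proposition~17), and Lemma~\ref{lem:sign} is its counterpart at shifted levels. What we add is the decomposition in Equation~\eqref{eq:decomp} and Proposition~\ref{prop:residual}. Together with Lemma~\ref{lem:noise}, these replace their Theorem~14, Propositions~15 and~18, and the proofs in their Appendices~A.2--A.4.

\emph{QTD with reward densities.} \citet{cheng2026a} obtain finite-sample bounds for QTD, using CDF monotonicity and a smoothed maximum of the errors to bring the iterates near the fixed point. \citet{cheng2026b} obtain minimax rates with rank-dependent step sizes. They follow individual coordinates over time intervals and build comparison arrays from extreme deviations along the sample path, which is related in spirit to Section~\ref{sec:induction}. \citet{chengzhang2026} prove functional central limit theorems. These results give finer information than Theorem~\ref{thm:main}, but they assume bounded rewards with positive densities, so that the expected update is continuous and the fixed point is unique.

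\emph{Stochastic approximation.} Lemma~\ref{lem:noise} is a variant of the standard exponential estimate behind the condition $\alpha_k=o(1/\log k)$; see \citet{benaim1999}, \citet{kushner2003} and \citet[Proposition~1.4]{benaim2005}. We state it with a linear boundary, obtained from the inequality of \citet{ville1939}, so that time need not be divided into blocks. Subtracting accumulated noise and then arguing by induction along the sample path is familiar from the analysis of Q-learning by \citet{tsitsiklis1994}.

\emph{Other antecedents.} Perturbing the level to handle non-unique quantiles goes back at least to \citet{feldman1966}, in the setting of independent samples. Looking back to the last time a process was pushed upwards is a standard device for reflected random walks, such as the queueing recursion of \citet{lindley1952}. Adding a term $\eps t$ to gain strictness is likewise standard in proofs of parabolic maximum principles.

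\section{Conclusion}

We have derived the convergence of synchronous QTD from an order property of quantiles, the sign of the expected update, and a martingale bound, joined by one induction. The argument uses a clock $t_k$ shared by all coordinates, and we have not treated the asynchronous variant that \citet{rowland2024} sketch after their theorem. Adapting the induction to state-dependent clocks is a natural next step.

\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{sec:proofs}

We use Ville's maximal inequality: a non-negative supermartingale $(S_k)_{k\ge j}$ with $S_j=1$ satisfies $\mathbb{P}(\sup_{k\ge j}S_k\ge a)\le1/a$ for every $a>0$.

Fix $\delta>0$, $u\in U$ and $\sigma\in\{-1,1\}$. Let $j\ge2$ be large enough that $\alpha_k\log k\le\delta^2$ for all $k\ge j$, and set $\beta=(2/\delta)\log j$. Then $\beta\alpha_k\le2\delta$ for all $k\ge j$. By convexity, $e^{aw}\le\cosh a+w\sinh a$ for $a\in\R$ and $|w|\le1$. Hence, for $k\ge j$,
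\[
 \mathbb{E}\big[e^{\sigma\beta\alpha_kw_k(u)}\,\big|\,\mathcal{F}_k\big]
 \le\cosh(\beta\alpha_k)\le e^{\beta^2\alpha_k^2/2}\le e^{\beta\delta\alpha_k}\,.
\]
It follows that $S_k=\exp\big(\sigma\beta(M_k(u)-M_j(u))-\beta\delta(t_k-t_j)\big)$, $k\ge j$, is a non-negative supermartingale with $S_j=1$. Therefore
\[
 \mathbb{P}\Big(\sigma(M_k(u)-M_j(u))>\delta(1+t_k-t_j)\text{ for some }k\ge j\Big)\le e^{-\beta\delta}=j^{-2}\,.
\]
These bounds are summable in $j$, so by the Borel--Cantelli lemma, almost surely only finitely many of the events occur. Intersecting over the finitely many pairs $(u,\sigma)$ and over $\delta\in\{1,1/2,1/3,\dots\}$ proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem[Bellemare et~al.(2023)]{bdr2023}
M.~G. Bellemare, W.~Dabney, and M.~Rowland.
\emph{Distributional Reinforcement Learning}. MIT Press, 2023.

\bibitem[Bena\"im(1999)]{benaim1999}
M.~Bena\"im. Dynamics of stochastic approximation algorithms.
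In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[Bena\"im et~al.(2005)]{benaim2005}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions.
\emph{SIAM Journal on Control and Optimization}, 44(1):328--348, 2005.

\bibitem[Blackwell(1965)]{blackwell1965}
D.~Blackwell. Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Cheng and Zhang(2026)]{chengzhang2026}
Z.~Cheng and Z.~Zhang. Online inference for quantile distributional reinforcement learning.
arXiv:2608.12973, 2026.

\bibitem[Cheng et~al.(2026a)]{cheng2026a}
Z.~Cheng, X.~Li, Y.~Peng, and Z.~Zhang. A finite-sample analysis of quantile temporal-difference learning.
arXiv:2608.27313, 2026a.

\bibitem[Cheng et~al.(2026b)]{cheng2026b}
Z.~Cheng, X.~Li, Y.~Peng, and Z.~Zhang. Is quantile temporal-difference learning minimax optimal in Wasserstein distances?
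arXiv:2612.42101, 2026b.

\bibitem[Dabney et~al.(2018)]{dabney2018}
W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos. Distributional reinforcement learning with quantile regression.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2018.

\bibitem[Feldman and Tucker(1966)]{feldman1966}
D.~Feldman and H.~G. Tucker. Estimation of non-unique quantiles.
\emph{Annals of Mathematical Statistics}, 37(2):451--457, 1966.

\bibitem[Kushner and Yin(2003)]{kushner2003}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[Lindley(1952)]{lindley1952}
D.~V. Lindley. The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem[Rowland et~al.(2024)]{rowland2024}
M.~Rowland, R.~Munos, M.~G. Azar, Y.~Tang, G.~Ostrovski, A.~Harutyunyan, K.~Tuyls, M.~G. Bellemare, and W.~Dabney.
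An analysis of quantile temporal-difference learning.
\emph{Journal of Machine Learning Research}, 25(163):1--47, 2024. arXiv:2301.04462.

\bibitem[Tsitsiklis(1994)]{tsitsiklis1994}
J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning.
\emph{Machine Learning}, 16(3):185--202, 1994.

\bibitem[Ville(1939)]{ville1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
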